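# Waiting for Feedback in Distributed Online Optimization: An Extremal-Length Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed algorithm of Nguyen, Nguyen Kim and Trystram, an agent that receives no feedback in a round skips the gradient exchange. Their regret bound multiplies $\sqrt B$, where $B$ is the average total delay, by a factor that depends on the network. Later work removed this factor by having all agents communicate in every round. We show that such a factor is unavoidable when communication waits for feedback, and we determine it on every graph. With $n$ agents, the minimax regret is $\Theta(\sqrt{B(1+n\Lambda)})$, capped at the horizon, where $\Lambda$ is the largest vertex extremal length between two agents. A projection-free algorithm attains this rate. If decisions can be averaged freely, as in the original algorithm, the worst-case regret for spectral gap $\rho$ is $\sqrt{B/\rho}$ up to a factor $\log n$. On the cycle, we also determine the optimal regret for every budget of transmissions made without feedback.

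**Keywords:** Online Learning · Distributed Learning · Delayed Feedback · Lower Bounds · Extremal Length

## 1 Introduction

A device in a learning network has two jobs: it learns from its own data, and it relays what other devices have learned. It is tempting to do both at once, waking the transmitter only when a new gradient is ready. Sometimes there is no choice, because the outage or the long computation that delays the gradient also stops the relay.

The algorithm De2MFW of Nguyen, Nguyen Kim and Trystram [1] follows this rule in its update block. Their Theorem 2 bounds the regret by $\sqrt B$ times a network factor of order at least $\sqrt n/\rho$. Its analysis, however, applies the whole gossip matrix in every round, as if agents without feedback were still relaying. When they do relay, the costs of the delay and of the network are additive [2]. This paper asks how far the network factor can be reduced when they do not.

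**Model.** The agents are the $n\ge2$ vertices of a connected graph $\mathcal G=(V,E)$. In round $t\le T$, agent $i$ plays $x^i_t\in\mathcal K$. It then receives the feedback on its losses $f^i_r$ for $r\in\mathcal F^i_t=\{r:r+d^i_r-1=t\}$, after which neighbors communicate. With $F_t=\frac1n\sum_i f^i_t$, its regret is
$$\mathcal R^i_T=\sum_{t=1}^TF_t(x^i_t)-\min_{x\in\mathcal K}\sum_{t=1}^TF_t(x).$$
Losses and delays are fixed in advance. The regret of a protocol is $\max_i\mathbb E\,\mathcal R^i_T$.

Agent $i$ is *active* in round $t$ if $\mathcal F^i_t\ne\emptyset$, and *idle* otherwise. A protocol is *triggered* if only active agents send messages. Idle agents may still listen and compute.

### 1.1 Our contribution

Let $B_i=\sum_td^i_t$ and suppose that $\frac1n\sum_iB_i\le B$. We answer three questions.

- **What does the trigger cost on a given graph?** We determine the minimax regret of triggered protocols up to absolute constants, for every graph, every $B\ge2T$ and every bound on the individual delays (Theorems 1 and 2).
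- **Does a consensus step remove the cost?** De2MFW averages decisions in all rounds. This helps, but a factor $\rho^{-1/2}$ remains necessary, whatever the oracles, the step sizes or the gradient-tracking rule. The factor $\rho^{-1/2}\log n$ is attainable (Theorem 3).
- **How often must the rule be broken?** On the cycle, we find the minimax regret of arbitrary protocols as a function of their number of idle transmissions (Theorem 4).

The lower bounds come from one observation. Keeping an agent idle for $r$ rounds costs about $r^2$ units of delay. A fixed cut is therefore expensive to maintain, but a cut that retreats just ahead of the information is cheap. Minimizing a sum of squares while keeping all paths long is the variational problem that defines extremal length.

**Table 1.** Orders of regret, capped at $T$, when only the total delay is bounded. The two right columns are minimax rates proved here. A dagger marks a gap of at most $\log n$.

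| Graph | All agents may send (upper bound of [2], up to logarithms) | **Triggered, with free averaging** | **Triggered** |
|---|---|---|---|
| Complete | $\sqrt B$ | $\sqrt B$ | $\sqrt B$ |
| Bounded-degree expander | $\sqrt B$ | $\sqrt B$ † | $\sqrt{nB}$ |
| Square grid | $\sqrt B+n^{1/4}\sqrt T$ | $\sqrt{nB}$ | $\sqrt{nB\log n}$ |
| Cycle | $\sqrt B+\sqrt{nT}$ | $n\sqrt B$ | $n\sqrt B$ |
| Worst case given $n,\rho$ | $\sqrt B+\rho^{-1/4}\sqrt T$ | $\rho^{-1/2}\sqrt B$ † | $\rho^{-1/4}\sqrt{nB}$ |

### 1.2 Related Work

**Online optimization with delayed feedback.** Weinberger and Ordentlich [3] settled constant delays, and Quanrud and Khashabi [4] obtained $O(\sqrt B)$ regret for arbitrary ones. See [5] for a recent general reduction. Like the classical lower bound, ours repeat a random loss over a block of rounds. We give each block its own coordinate of a cube, so that all losses share a minimizer. Aggarwal [6] uses this device for oracle lower bounds.

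**Distributed online optimization.** Without delays, Wan et al. [7] show that the worst-case rate is $\rho^{-1/4}\sqrt T$ up to logarithms. They also prove lower bounds for a limited number of communication rounds. The closest work is that of Qiu, Zhang and Achddou [2]. They obtain $\tilde O(\sqrt B+\rho^{-1/4}\sqrt T)$ in our normalization, with a matching lower bound on a cycle with constant delays. In these results the delays do not affect who can send. The same is true when transmissions are triggered by a threshold that the designer chooses. Cesa-Bianchi, Cesari and Monteleoni [8] study externally activated agents, but they have no delay budget and charge only the active agents. Our algorithm combines delayed dual averaging [9] with gradient forwarding, as in [10]. The new part of its analysis is the bound on forwarding times.

**Extremal length.** Duffin [11] introduced extremal length for networks. The vertex version is due to Cannon [12] and was developed by He and Schramm [13]. Biswal, Lee and Rao [14] relate vertex-weighted metrics to spectral gaps through embeddings, an idea we use in Theorem 3. We know of no earlier use of extremal length in regret bounds.

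## 2 Triggered Protocols under Delayed Feedback

Section 2.1 defines the graph parameters. Sections 2.2 and 2.3 give matching bounds for triggered protocols, and Sections 2.4 and 2.5 relax the trigger. All proofs are in the supplementary material.

### 2.1 Preliminaries

Norms are Euclidean unless indicated, and $c,C$ denote positive absolute constants.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^m$ is convex and compact, with diameter at most 1. The losses are convex, with subgradients of norm at most 1.

For diameter $D$ and Lipschitz constant $G$, all rates are multiplied by $GD$. Minimax regret is taken over all dimensions and all such sets.

**Assumption 2.** The delays are integers with $1\le d^i_t\le d$ and $\frac1n\sum_iB_i\le B$. The mean delay $b=B/T$ satisfies $2\le b\le d$, where $d$ is an integer or $\infty$.

We call such a delay schedule *admissible*. Our lower bounds allow shared randomness, unlimited computation, messages of any size and any finite number of exchanges per round. They also allow the agents to know the schedule and to receive whole loss functions as feedback.

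We write $\rho=1-\lambda_2(\mathbf W)>0$ for the gap of a symmetric doubly stochastic matrix $\mathbf W$ whose off-diagonal entries are supported on $E$. In examples, $\mathbf W$ is the Metropolis matrix used in [1].

**The price of idleness.** The following lemma converts delays into silence.

**Lemma 1.** *If an agent is idle in $r$ consecutive rounds, the delays of these rounds are at least $r+1,r,\dots,2$. Conversely, any set of idle rounds can be realized with equality on each maximal run and delay 1 elsewhere.*

**Extremal length.** For weights $s:V\to[0,\infty)$, let $\delta_s(u,v)$ be the least total weight of the interior vertices of a path from $u$ to $v$. It is zero when $u$ and $v$ are equal or adjacent. Put $\operatorname{diam}(s)=\max_{u,v}\delta_s(u,v)$ and define
$$\Lambda=\max_{s\ne0}\frac{\operatorname{diam}(s)^2}{\|s\|^2},\qquad 
\Delta=\max\big\{\operatorname{diam}(s):\ \|s\|_\infty\le d,\ \ \|s\|^2\le nb\operatorname{diam}(s)\big\}.$$
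We call $\Delta$ the *effective delay*. Its second constraint says that a blockade lasting $\operatorname{diam}(s)$ rounds is paid for by the delay budget of those rounds. Both constraints are preserved when $s$ is scaled down.

For nonempty $Y\subseteq V$, let $\psi_Y(i)$ be the least weight of a path from $i$ to $Y$, counting every vertex except the last. Then $\psi_Y=0$ on $Y$, and
$$\psi_Y(i)\le s_i+\psi_Y(j)\qquad\text{for every edge }ij.\tag{1}$$

### 2.2 Lower Bound

The adversary gives a random loss to a set $X$ of agents and hides it from a set $Y$. To do so, it moves a level set of $\psi_Y$ from $X$ toward $Y$ and keeps only the agents on its boundary idle.

**Lemma 2.** *Let $8\le\theta\le T$ be an integer. Suppose that $\|s\|_\infty\le d$, $\|s\|^2\le nb\theta$, and $\psi_Y\ge\theta/2$ on $X$. There are an admissible schedule and random linear losses on which every agent has nonnegative regret, and on which every triggered protocol satisfies*
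$$\mathbb E\,\mathcal R^v_T\ge\frac{|X|}{46\,n}\sqrt{\theta T}\qquad\text{for all }v\in Y.$$

**Theorem 1.** *On every connected graph, every triggered protocol has regret at least $c\min\{T,\sqrt{B+\Delta T}\}$ for some admissible schedule and some linear losses.*

### 2.3 Projection-Free Algorithm

Each agent keeps a table with one row for every agent $u$. The row holds a number of gradients received by $u$, together with their sum $S_u$. Of two versions of a row, the one with the larger count contains the other. A gradient can therefore travel along all paths at once without being counted twice.

> **Algorithm 1.** *Input:* $x_0\in\mathcal K$, rate $\eta$, integer $K$. All tables start at zero.
>
> In round $t$, agent $i$ does the following.
> 1. Set $y=x_0-\frac\eta n\sum_uS_u$, using its own table.
> 2. From $x_0$, take $K$ Frank–Wolfe steps on $\frac12\|x-y\|^2$, with step sizes $2/(k+2)$ for $k=0,\dots,K-1$. Play the result $x^i_t$.
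> 3. If $\mathcal F^i_t\neq\emptyset$, add the subgradients $g^i_r\in\partial f^i_r(x^i_r)$, $r\in\mathcal F^i_t$, to row $i$, and send the table to all neighbors.
> 4. Merge any tables received, keeping in each row the version with the largest count.

Let $M_{uv}$ count the pairs $r\le t\le T$ such that $g^u_r$ is absent from the table of $v$ when $v$ plays in round $t$.

**Lemma 3.** *Let $\sigma_i=\sqrt{B_i}$. For every admissible schedule and all $u,v$,*
$$M_{uv}\le2B_u+\min\{24\,\Delta T,\ 16\,\delta_\sigma(u,v)^2\}.$$

**Theorem 2.** *Algorithm 1 is triggered and deterministic, and uses one exchange per round. With $\eta=(12B+144\Delta T)^{-1/2}$, every agent has regret at most*
$$12\sqrt{B+\Delta T}+6T/\sqrt K .$$

**Corollary 1.** *The minimax regret of triggered protocols is $\Theta(\min\{T,\sqrt{B+\Delta T}\})$. In particular, up to the cap at $T$:*

1. *for $d=\infty$ it is $\Theta(\sqrt{B(1+n\Lambda)})$, and $\Lambda\le12/\sqrt\rho$;*
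2. *for $B=dT$ it is $\Theta(\sqrt{dT\operatorname{diam}\mathcal G})$, where $\operatorname{diam}\mathcal G$ is the hop diameter.*

**Discussion.** The factor $\sqrt n/\rho$ of [1] improves to $\sqrt n\,\rho^{-1/4}$, even when idle agents send nothing at all. Section 3 shows that this is best possible for every order of $\rho$.

For a single learner, bounding the total delay by $dT$ and bounding each delay by $d$ give the same rate. Here they differ: on the cycle, the two rates are $n\sqrt{dT}$ and $\sqrt{ndT}$.

Theorem 2 reaches the minimax rate with $K=\lceil T^2/(B+\Delta T)\rceil\le T$ linear optimizations per round, and it needs no smoothness. Even for one learner, dimension-free $O(\sqrt T)$ regret requires order $T$ calls per round [6, 15]. For smooth losses, the budget $K=\sqrt T$ of [1] suffices at the price of a factor $m^{1/4}$ (Appendix B.4).

### 2.4 Free Averaging of Decisions

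In an *averaged* protocol, agent $i$ forms a proposal $p^i_t\in\mathcal K$ from its feedback and the messages of active agents. A consensus stage with unrestricted communication then produces decisions satisfying $\sum_ix^i_t=\sum_ip^i_t$. This stage affects later proposals only through the points at which gradients are evaluated.

De2MFW is of this form when idle agents skip its update block, as its pseudocode prescribes. Indeed, $\mathbf W$ preserves sums. In the notation of [1], one can therefore take
$$p^i_t=\sum_k\eta_k\prod_{l>k}(1-\eta_l)\,v^i_{t,k}.$$
This holds for any oracles and any treatment of missing messages.

Let $\Lambda^\circ$ be the maximum of $\min_{u\in X,v\in Y}\delta_s(u,v)^2/\|s\|^2$ over all $s\ne0$ and all sets $X,Y$ with at least $n/4$ agents each.

**Theorem 3.** *Let $d=\infty$. On every connected graph, the minimax regret of averaged protocols lies between*
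$$c\min\{T,\sqrt{B(1+n\Lambda^\circ)}\}\qquad\text{and}\qquad C\sqrt{B/\rho}\,\log n .$$

**Discussion.** Section 3 gives graphs with $n\Lambda^\circ\ge c/\rho$ for every order of $\rho$ between $n^{-2}$ and 1. Within the architecture of De2MFW, the factor $\sqrt n$ can thus be reduced to a logarithm. The factor $1/\rho$ can be reduced to $\rho^{-1/2}$ and no further.

### 2.5 A Budget of Idle Transmissions

Now consider arbitrary protocols. An *idle transmission* is a pair $(i,t)$ such that agent $i$ sends in round $t$ although it is idle.

**Theorem 4.** *Let $\mathcal G$ be a cycle and $d=\infty$. Among protocols that make at most $H$ idle transmissions in expectation on every admissible instance, the minimax regret is*
$$\Theta\left(\min\left\{T,\ \sqrt B+\min\left\{n\sqrt B,\ \Big(\frac{n^2BT^2}{H}\Big)^{1/4},\ T\sqrt{\frac nH}\right\}\right\}\right).$$

**Discussion.** Suppose that $n$ is large and $n\sqrt B\le T$. The first $T^2/(n^2B)$ idle transmissions do not change the order of the regret. Recovering $O(\sqrt B)$ takes $\Theta(nT^2/B)$ of them, which is one per agent every $b$ rounds. In the middle regime, the optimal protocol gives the agents staggered deadlines with a shared random phase.

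## 3 Examples

We evaluate the bounds on the four topologies tested in [1], and then on the families that are worst for a given gap. Throughout, $d=\infty$ and $n$ is large.

**Complete and Erdős–Rényi graphs.** The complete graph has $\Lambda=0$. In a random graph with fixed edge probability $p$, with high probability every pair has at least $p^2n/2$ common neighbors. Passing through the lightest one gives $\Lambda\le2/(p^2n)$. Both graphs have rate $\sqrt B$.

**Cycle.** Cauchy–Schwarz gives $\Lambda\le n$. Two opposite quarters with $s\equiv1$ give $\Lambda\ge\Lambda^\circ\ge cn$. The rate is $n\sqrt B$, with or without averaging.

**Grid.** Let $n=k^2$. Give weight $1/r$ to the vertices at hop distance $r\ge1$ from a corner, and weight 0 to the corner. Then $\operatorname{diam}(s)\ge c\log n$ and $\|s\|^2\le C\log n$, so $\Lambda\ge c\log n$.

Conversely, for any $s$, inequality (1) bounds $\sum_{ij\in E}(\psi_{\{v\}}(i)-\psi_{\{v\}}(j))^2$ by $4\|s\|^2$. By Dirichlet's principle, $\Lambda$ is at most four times the largest effective resistance, which is $O(\log n)$ in the square grid [16].

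With averaging, two opposite strips and $s\equiv1$ give $\Lambda^\circ\ge c$. For uniformly random $u,v$, the path that follows a row and then a column has at most $2k$ vertices. It contains any given vertex with probability at most $2/k$. Hence the mean of $\delta_\sigma(u,v)^2$ is at most $4nB$, and inequality (5) of Appendix C gives the matching bound $O(\sqrt{nB})$.

**Expanders with a tail.** A bounded-degree expander has $\Lambda=\Theta(1)$. For the lower bound, put unit weights on the neighbors of one vertex. The upper bound is in Corollary 1.

Now attach a path of $L$ vertices, where $2\le L\le n/4$. Unit weights on the path give $\Lambda\ge cL$. The edge expansion is at least $c/L$, so Cheeger's inequality gives $\rho\ge c/L^2$. Together with $\Lambda\le12/\sqrt\rho$, this yields $\rho=\Theta(L^{-2})$ and the rate $\rho^{-1/4}\sqrt{nB}$.

**Powers of a cycle.** Join the vertices at cyclic distance at most $r$, where $r\le n/16$. The nontrivial eigenvalues of $\mathbf W$ are $\frac{\sin((2r+1)\pi j/n)}{(2r+1)\sin(\pi j/n)}$, so $\rho=\Theta(r^2/n^2)$. Two opposite quarters with $s\equiv1$ give $n\Lambda^\circ\ge c\,n^2/r^2$, which is of order $1/\rho$.

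## 4 Concluding Remarks

When relaying waits for feedback, the costs of the delay and of the network multiply, and vertex extremal length gives the multiplier on every graph. Three questions remain open. Theorem 3 is tight up to $\log n$ in the worst case for a given gap, but we have not characterized averaged protocols on each graph. Theorem 4 covers only the cycle. Finally, our algorithms are tuned with $B$, as in [1], whereas the untriggered algorithm of [2] does not need it.

---

# Supplementary Material

## A Analysis of the Lower Bound

### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** Suppose that the agent is idle in rounds $a,\dots,a+r-1$. For $0\le j<r$, the feedback of round $a+j$ arrives in round $a+r$ or later, so its delay is at least $r-j+1$. For the converse, release each feedback in the first round, from its own onward, that is not prescribed to be idle. This may be round $T+1$. ∎

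All our lower bounds use the following losses. Fix $X\subseteq V$ and disjoint intervals $J_1,\dots,J_N$ of $\ell$ rounds each. Let $\mathcal K=[-\alpha,\alpha]^N$ with $\alpha=1/(2\sqrt N)$, and draw independent uniform signs $\xi_1,\dots,\xi_N$. Set $f^i_t(x)=\xi_kx_k$ if $t\in J_k$ and $i\in X$, and set $f^i_t=0$ otherwise. A lower bound in expectation over $\xi$ also holds for some fixed $\xi$.

Fix the random bits of the protocol and all signs except $\xi_k$. This leaves two executions. Agent $v$ is *blind in $J_k$* if its decisions during $J_k$ are the same in both.

**Lemma 4.** *On these losses every regret is nonnegative, and*
$$\mathbb E\,\mathcal R^v_T\ge\frac{|X|}n\cdot\frac{\ell}{2\sqrt N}\sum_{k=1}^N\Pr(v\text{ is blind in }J_k).$$

*Proof.* The point $-\alpha\xi$ minimizes every loss. A round $t\in J_k$ therefore contributes $\frac{|X|}n\big(\xi_k(x^v_t)_k+\alpha\big)\ge0$. Blindness does not depend on $\xi_k$. When it holds, this contribution averages to $\alpha|X|/n$ over $\xi_k$. ∎

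A *barrier* between $X$ and $Y$ on $J_k$ is a family of sets $X\subseteq A_t\subseteq V\setminus Y$, $t\in J_k$, that is nondecreasing in $t$. Its *guards* in round $t$ are the agents of $A_t$ with a neighbor outside $A_t$.

**Lemma 5.** *Suppose that, in both executions, no agent sends in a round in which it is a guard. Then every agent of $Y$ is blind in $J_k$.*

*Proof.* The executions agree before $J_k$. We show by induction on $t\in J_k$ that each agent outside $A_t$ has the same history in both, up to the end of round $t$.

Such an agent was outside all the earlier sets, so its histories agree at the start of the round. It is not in $X$, so its feedback does not depend on $\xi_k$. In each exchange of the round, it hears only from agents outside $A_t$. A second induction, over the exchanges, shows that these messages agree. ∎

**Proof of Lemma 2.** Put $N=\lfloor T/\theta\rfloor$ and $\ell=\lfloor\theta/8\rfloor$. Let $J_k$ consist of the first $\ell$ rounds of the $k$-th period of length $\theta$. Label its rounds $j=\ell,\ell-1,\dots,1$ in chronological order. In the round $t$ labelled $j$, set $A_t=\{i:\psi_Y(i)\ge4j\}$, and make $i$ idle exactly when
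$$\psi_Y(i)-s_i<4j\le\psi_Y(i).$$
All agents are active outside the intervals $J_k$.

Since $4\ell\le\theta/2$, the sets $A_t$ form a barrier between $X$ and $Y$. If $i\in A_t$ has a neighbor $i'\notin A_t$, then (1) gives $\psi_Y(i)-s_i\le\psi_Y(i')<4j$. Thus every guard is idle.

Agent $i$ has at most one idle run per period, of length $r_i\le\lceil s_i/4\rceil$, and runs in different periods do not touch. Realize these runs by Lemma 1. The largest delay is at most $\lceil d/4\rceil+1\le d$. Compared with unit delays, a run adds $r_i(r_i+1)/2\le r_i^2\le s_i^2/8+2$. Therefore
$$\frac1n\sum_iB_i\le T+\frac T\theta\Big(\frac{b\theta}8+2\Big)\le\frac{5T}4+\frac B8\le B,$$
and the schedule is admissible.

By Lemmas 4 and 5, every $v\in Y$ has expected regret at least $\frac{|X|}{2n}\ell\sqrt N$. The claim follows from $\ell\ge\theta/16$ and $N\ge T/(2\theta)$. ∎

### A.2 Proof of Theorem 1

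First give every round the delay $\lfloor b\rfloor$. Take $X=V$, $\ell=\min\{\lfloor b\rfloor,T\}$ and $N=\lfloor T/\ell\rfloor$ consecutive intervals. No feedback from an interval arrives before its last decision, so all agents are blind, whatever they communicate. By Lemma 4, every protocol, triggered or not, has worst-case regret at least
$$\tfrac14\min\{T,\sqrt B\}.\tag{2}$$

Let $\theta=\lfloor\min\{\Delta,T\}\rfloor$. If $\theta<8$, then (2) proves the theorem. Otherwise, scale a maximizer in the definition of $\Delta$ down to $\operatorname{diam}(s)=\theta$. It satisfies $\|s\|_\infty\le d$ and $\|s\|^2\le nb\theta$.

Choose $u,v$ with $\delta_s(u,v)=\theta$. Joining two paths at $i$ shows that $\psi_{\{u\}}(i)+\psi_{\{v\}}(i)\ge\theta$ for every $i$. After exchanging $u$ and $v$ if necessary, the set $X=\{i:\psi_{\{v\}}(i)\ge\theta/2\}$ has at least $n/2$ elements. Lemma 2 with $Y=\{v\}$ gives regret at least $\sqrt{\theta T}/92$. The larger of this bound and (2) proves the theorem. ∎

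## B Analysis of Algorithm 1

### B.1 Auxiliary Lemmas

**Proof of Lemma 3.** Agent $u$ is active whenever one of its gradients arrives. So if $v$ is equal or adjacent to $u$, then $M_{uv}\le B_u$. Assume from now on that it is neither.

*Step 1: crossing intervals.* For a nonempty interval $I\subseteq[T]$, let $w_I(i)$ be one plus the length of the longest idle run of $i$ inside $I$. Lemma 1 gives
$$w_I(i)\le d,\qquad w_I(i)^2\le2\sum_{t\in I}d^i_t.\tag{3}$$
Call $I$ *crossing* if $|I|\ge\delta_{w_I}(u,v)$.

If $I$ is crossing, everything that $u$ sent before $I$ reaches $v$ by the end of $I$. To see this, take a lightest path $u,i_1,\dots,i_q,v$. Inside $I$, place consecutive subintervals of lengths $w_I(i_1),\dots,w_I(i_q)$. The $j$-th one contains an active round of $i_j$, in which the information advances by one edge.

*Step 2: a partition of time.* Partition $[T]$ greedily into shortest crossing intervals $I_1,I_2,\dots$, where the last interval may fail to be crossing. Write $\ell_k=|I_k|$ and $w_k=w_{I_k}$. We claim that
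$$\ell_k\le\delta_{w_k}(u,v).$$
This is clear if $I_k$ is not crossing. It is also clear if $\ell_k=1$, since $u$ and $v$ are not adjacent. Otherwise, $I_k$ without its last round is not crossing. Since $w_I$ is monotone in $I$, this gives $\ell_k-1<\delta_{w_k}(u,v)$, and both sides are integers.

Apply Minkowski's inequality along a lightest path for $\sigma$, and then use (3). This gives
$$\sum_k\ell_k^2\le2\,\delta_\sigma(u,v)^2 .$$

For a second bound, suppose that $\ell_k>\Delta$, and take any $\theta\in(\Delta,\ell_k]$. The weights $\theta w_k/\operatorname{diam}(w_k)$ are at most $d$ and have diameter $\theta>\Delta$. They must therefore violate the second constraint in the definition of $\Delta$. This means that $\operatorname{diam}(w_k)^2<\theta\|w_k\|^2/(nb)$. Letting $\theta\downarrow\Delta$ gives $\ell_k^2\le\Delta\|w_k\|^2/(nb)$.

If instead $\ell_k\le\Delta$, then $\ell_k^2\le\Delta\ell_k$. By (3), $\sum_k\|w_k\|^2\le2nB$. Hence
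$$\sum_k\ell_k^2\le\Delta\Big(T+\frac{2nB}{nb}\Big)=3\Delta T .$$

*Step 3: counting absences.* The gradient $g^u_r$ is absent for at most $d^u_r$ plays before it reaches $u$. These plays contribute at most $B_u$ in total. If it reaches $u$ during $I_k$, it is absent at $v$ for at most $L_k=\ell_k+\ell_{k+1}$ further plays. Here $\ell_{k+1}=0$ if $I_k$ is the last interval.

For the gradients with $d^u_r\ge L_k$, the further plays total at most $B_u$. At most $\ell_k+L_k\le2L_k$ other gradients reach $u$ during $I_k$. Consequently
$$M_{uv}\le2B_u+2\sum_kL_k^2\le2B_u+8\sum_k\ell_k^2 .$$
The two bounds of Step 2 finish the proof. ∎

**Lemma 6.** *Run Algorithm 1 with any rule for sending tables. Suppose that $\frac1n\sum_uM_{uv}\le M$ for every $v$, and let $\eta=(6M)^{-1/2}$. Then every agent has regret at most $\sqrt{6M}+6T/\sqrt K$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal K$. Put $\bar g_t=\frac1n\sum_ug^u_t$ and $z_t=\Pi(x_0-\eta\sum_{r\le t}\bar g_r)$. The be-the-leader inequality [18], with regularizer $\|x-x_0\|^2/(2\eta)$, gives
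$$\sum_t\langle\bar g_t,z_t-x\rangle\le\frac1{2\eta}\qquad\text{for all }x\in\mathcal K.$$

For a 1-smooth convex function on a set of diameter at most 1, $K$ Frank–Wolfe steps leave an error of at most $2/(K+2)$ [17, Theorem 1]. By strong convexity, the point played is within $2/\sqrt K$ of $\Pi(y)$. Let $e^v_t=\|x^v_t-z_t\|$. Since $\Pi$ is nonexpansive,
$$\sum_te^v_t\le\frac\eta n\sum_uM_{uv}+\frac{2T}{\sqrt K}.$$

By the Lipschitz property and convexity,
$$f^u_t(x^v_t)-f^u_t(x)\le\|x^v_t-x^u_t\|+\langle g^u_t,x^u_t-x\rangle\le e^v_t+2e^u_t+\langle g^u_t,z_t-x\rangle .$$
Averaging over $u$ and summing over $t$ bounds the regret by $\frac1{2\eta}+3\eta M+6T/\sqrt K$. ∎

**Lemma 7.** *Let $\varphi$ map $V$ to a Euclidean space, with mean $\bar\varphi$. If $\|\varphi(i)-\varphi(j)\|\le\max\{s_i,s_j\}$ on every edge, then $\sum_i\|\varphi(i)-\bar\varphi\|^2\le\|s\|^2/\rho$.*

*Proof.* By the variational formula for $\lambda_2$,
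$$\rho\sum_i\|\varphi(i)-\bar\varphi\|^2\le\sum_{ij\in E}\mathbf W_{ij}\|\varphi(i)-\varphi(j)\|^2\le\sum_{ij\in E}\mathbf W_{ij}(s_i^2+s_j^2)\le\|s\|^2.\qquad∎$$

### B.2 Proof of Theorem 2

By Lemma 3, we may apply Lemma 6 with $M=2B+24\Delta T$. Then $\sqrt{6M}\le12\sqrt{B+\Delta T}$. ∎

### B.3 Proof of Corollary 1

The first statement follows from Theorems 1 and 2, since regret never exceeds $T$.

If $d=\infty$, optimizing the scale of $s$ gives $\Delta=nb\Lambda$. If $b=d$, then $\Delta\le d(\operatorname{diam}\mathcal G-1)$. When the right side is positive, $s\equiv d$ is feasible and attains it.

It remains to bound $\Lambda$. Fix $s,u,v$, and write $\psi=\psi_{\{v\}}$ and $h=\psi(u)\ge\delta_s(u,v)$. We may assume that $h>0$. By (1) and Lemma 7, the set $U=\{i:|\psi(i)-\bar\psi|>h/4\}$ has at most $16\|s\|^2/(\rho h^2)$ elements.

Along a lightest simple path from $u$ to $v$, the function $\psi$ falls from $h$ to 0. The step that leaves $i$ lowers it by exactly $s_i$. Steps with both ends outside $U$ account for a fall of at most $h/2$, and there are at most $2|U|$ other steps. Cauchy–Schwarz gives $h/2\le\sqrt{2|U|}\,\|s\|$. Hence $h^4\le128\|s\|^4/\rho$, and $\Lambda\le12/\sqrt\rho$. ∎

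### B.4 Smooth Losses

Suppose that the losses are $\beta$-smooth. Following [19], replace steps 1 and 2 by playing the average of $K$ independent points $\arg\min_{x\in\mathcal K}\langle\frac\eta n\sum_uS_u+\zeta,x\rangle$, with fresh $\zeta\sim\mathcal N(0,I_m)$.

The map $\mu(S)=\mathbb E\arg\min_{x\in\mathcal K}\langle S+\zeta,x\rangle$ is 1-Lipschitz, because the total variation distance between two shifted standard Gaussians is at most the length of the shift. For $z_t=\mu(\eta\sum_{r\le t}\bar g_r)$, the be-the-leader bound is $\sqrt m/\eta$.

Let $y^u_t$ be the conditional mean of $x^u_t$ given the past. The conditional variance is at most $1/K$. Smoothness and Jensen's inequality therefore give, conditionally,
$$\mathbb EF_t(x^v_t)\le F_t(y^v_t)+\frac\beta{2K},\qquad f^u_t(y^u_t)-f^u_t(x)\le\mathbb E\langle g^u_t,x^u_t-x\rangle\le\mathbb E\langle g^u_t,y^u_t-x\rangle+\frac\beta K .$$
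The proof of Lemma 6, with $e^v_t=\|y^v_t-z_t\|$, now bounds the expected regret by $\sqrt m/\eta+3\eta M+3\beta T/(2K)$. With $K=\lceil\sqrt T\rceil$ and the best $\eta$, this is $O(m^{1/4}\sqrt{B+\Delta T}+\beta\sqrt T)$.

## C Analysis of the Relaxed Protocols

### C.1 Proof of Theorem 3

**Lower bound.** Let $\theta=\lfloor\min\{nb\Lambda^\circ,T\}\rfloor$. By (2), we may assume that $\theta\ge8$. Take $X,Y,s$ attaining $\Lambda^\circ$, scaled so that $\min_{u\in X,v\in Y}\delta_s(u,v)=\theta$. Then $\|s\|^2=\theta^2/\Lambda^\circ\le nb\theta$ and $\psi_Y\ge\theta$ on $X$. So Lemma 2 applies.

Its losses are linear, and their gradients do not depend on the points of evaluation. On these losses, the proposals are thus the decisions of a triggered protocol. By linearity, decisions and proposals have the same regret on average over the agents. All regrets are nonnegative, so
$$\max_i\mathbb E\,\mathcal R^i_T\ge\frac{|Y|}n\cdot\frac{|X|}{46n}\sqrt{\theta T}\ge\frac{\sqrt{\theta T}}{736}.\tag{4}$$
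Together, (2) and (4) prove the lower bound.

**Upper bound.** Use the output of step 2 of Algorithm 1 as the proposal. Let every agent play the mean proposal $\bar p_t$ and evaluate its gradient there. With $z_t$ as in Lemma 6,
$$F_t(\bar p_t)-F_t(x)\le\langle\bar g_t,z_t-x\rangle+\frac1n\sum_v\|p^v_t-z_t\|.$$
Lemma 3 and the estimates in the proof of Lemma 6 bound the regret by
$$\frac1{2\eta}+\eta\Big(2B+\frac{16}{n^2}\sum_{u,v}\delta_\sigma(u,v)^2\Big)+\frac{2T}{\sqrt K}.\tag{5}$$

Give each edge $ij$ the length $\max\{\sigma_i,\sigma_j\}$. The resulting path metric $\varrho$ dominates $\delta_\sigma$. By Bourgain's theorem [20], every $n$-point metric $\varrho$ admits a Euclidean embedding $\varphi$ with
$$\|\varphi(u)-\varphi(v)\|\le\varrho(u,v)\le C\log n\,\|\varphi(u)-\varphi(v)\|.$$
Lemma 7 and $\|\sigma\|^2\le nB$ give
$$\frac1{n^2}\sum_{u,v}\delta_\sigma(u,v)^2\le C^2\log^2n\cdot\frac2n\sum_i\|\varphi(i)-\bar\varphi\|^2\le\frac{2C^2B\log^2n}\rho .$$
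Take $K=T$ and $\eta=\sqrt{\rho/B}/\log n$ in (5). ∎

### C.2 Proof of Theorem 4

**Upper bound.** We use Algorithm 1 with $K=T$ and three different sending rules. The triggered rule gives $O(n\sqrt B)$ by Theorem 2. This also covers $H=0$.

*Flooding.* Suppose that $H\ge T^2/B$, so that the third term of the inner minimum is at most the second. Let $P=\lceil nT/H\rceil$. In every round divisible by $P$, all agents perform $n-1$ exchanges. This makes at most $H$ idle transmissions, and $M_{uv}\le B_u+nT^2/H$. Lemma 6 gives regret $O(\sqrt B+T\sqrt{n/H})$.

*Staggered deadlines.* Suppose that $0<H<T^2/B$, which implies $H\le B$. Put $h=\lceil2\sqrt{B/H}\rceil\le3\sqrt{B/H}$ and $P=nh$. Cut time into periods of length $P$, with a shared uniformly random offset, and cut each period into $n$ windows of $h$ rounds.

Number the agents $1,\dots,n$ along the cycle. Agent $i$ owns windows $i$ and $n+1-i$ of every period. It sends whenever it is active. If it is idle throughout one of its windows contained in $[T]$, it also sends in the last round of that window.

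A complete period carries every table to all agents, by one pass in each direction. Thus $M_{uv}\le B_u+2PT$, and Lemma 6 gives regret $O(\sqrt B+(n^2BT^2/H)^{1/4})$.

We now count the idle transmissions. By Lemma 1, the lengths $r$ of the maximal idle runs of agent $i$ satisfy $\sum r^2\le2B_i$. These runs contain at most $\sum_{r\ge h}r\le2B_i/h$ intervals of length $h$. Each such interval is a window of $i$ with probability at most $2/P$. The expected total is therefore at most
$$\frac{4nB}{hP}=\frac{4B}{h^2}\le H.$$

**Lower bound.** Let
$$\theta=\min\{T,\ n^2b,\ n\sqrt{B/H},\ nT/H\},\qquad\ell=\lfloor2^{-15}\theta\rfloor .$$
In view of (2), it suffices to prove the bound $c\sqrt{\theta T}$. If $n<64$ or $\ell=0$, it already follows from (2). Assume otherwise, and set
$$L=\lfloor n/4\rfloor,\qquad r=\lceil2\ell/L\rceil,\qquad P=r+\lceil2r^2/b\rceil .$$
Either $r=1$ or $r\le32\ell/n$. Since $\theta^2\le T\cdot n^2b=n^2B$, we have $r^2\le B/2$ in both cases.

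*The schedule.* Fix an agent $v$. For $1\le j\le L$, let layer $j$ consist of the two agents at distance $L+1-j$ from $v$. Let $X$ be the set of agents at distance more than $L$, so that $|X|\ge n/4$. For every $a\in P\mathbb Z$, *sweep $a$* keeps layer $j$ idle in those rounds of $(a+(j-1)r,\ a+jr]$ that lie in $[T]$. There are no other idle rounds.

Since $P>r$, idle runs have length at most $r$, and distinct sweeps occupy distinct layers in any given round. By Lemma 1, an agent in a layer has
$$B_i-T\le r^2(T/P+1)\le B.$$
At most half of the agents lie in layers. Hence $\frac1n\sum_iB_i\le T+B/2\le B$, and the schedule is admissible.

*Many barriers.* Use the losses of Appendix A.1 on $N=\lfloor T/\ell\rfloor$ consecutive intervals of length $\ell$. A sweep lasts $Lr\ge2\ell$ rounds. So at least $q=\lfloor Lr/(2P)\rfloor$ sweeps are under way throughout any given $J_k$. Using $P\le2r+2r^2/b$, we get
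$$\frac{Lr}{2P}\ge\frac n{64}\min\Big\{1,\frac br\Big\}\ge\min\Big\{\frac n{64},\frac{n^2b}{2^{11}\ell}\Big\}\ge1 .$$
It follows that $q\ge2^{-12}\min\{n,n^2b/\ell\}$. By the choice of $\ell$,
$$Nq\ge2^{-13}\min\{nT/\ell,\ n^2B/\ell^2\}\ge4H .$$

Each of these $q$ sweeps defines a barrier between $X$ and $\{v\}$. The set $A_t$ consists of $X$ and the layers up to the one currently occupied, and its guards are the two idle agents of that layer.

If $v$ is not blind in $J_k$, Lemma 5 shows that each barrier has a guard that sends in at least one of the two executions. Different barriers have different guards in each round. The two executions together therefore make at least $q$ idle transmissions during $J_k$.

Let $Z_k$ be the number of idle transmissions during $J_k$ in the actual execution. The two executions are equally likely, so
$$\sum_k\Pr(v\text{ is not blind in }J_k)\le\frac2q\sum_k\mathbb EZ_k\le\frac{2H}q\le\frac N2 .$$
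Lemma 4 now gives $\mathbb E\,\mathcal R^v_T\ge\ell\sqrt N/16\ge c\sqrt{\theta T}$. ∎
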